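# Doubly exponential constants in the mean-field limit for Consensus-Based Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerber, Hoffmann and Vaes proved that Consensus-Based Optimization with $J$ particles stays within $CJ^{-1/2}$ of its mean-field limit on $[0,T]$. They left open how $C$ depends on the parameters. We show that, in the worst case over bounded objective functions, this dependence is doubly exponential. Our examples use anisotropic noise in dimension at least two, and their objective depends on the parameters. For each large inverse temperature $\beta$, we construct a smooth $1$-Lipschitz objective with values in $[0,1]$ for which the error is at least $1/2$ for all $J\le\exp(\exp(c\sqrt\beta))$, starting from a standard Gaussian. For a fixed initial law with polynomial tails, the range becomes $J\le \exp(\exp(c\beta))$, and we prove a matching upper bound when six moments are finite. For strong noise and bounded objectives with linearly growing gradient, the optimal constant is also doubly exponential in $T$. By contrast, for objectives with matching upper and lower polynomial growth, the constant is at most $\exp(C\beta^3)$ at fixed $T$.

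**Keywords.** Mean-field limits, Consensus-Based Optimization, Lower bounds, Nonlinear instability, Coupling methods.

**MSC codes.** 65C35, 60H10, 90C26.

## 1 Introduction

Convergence guarantees for consensus-based algorithms are usually proved in two steps. The mean-field dynamics is first shown to approach a global minimizer, provided that the inverse temperature $\beta$ and the final time $T$ are large. The particle system is then compared with this dynamics. The number of particles required is therefore governed by the growth in $\beta$ and $T$ of the constant in the second step. This work determines how small that constant can be made.

We recall the algorithm in Section 1.1 and review earlier estimates in Section 1.2. Section 1.3 summarizes the results, and Section 1.4 fixes notation.

### 1.1 Consensus-Based Optimization (CBO)

For an objective $f\colon\mathbf R^d\to\mathbf R$, the CBO method [5, 15] is the system

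$$
dX^{(j)}_t=-\bigl(X^{(j)}_t-\mathcal M_\beta(\mu^J_t)\bigr)dt+S\bigl(X^{(j)}_t-\mathcal M_\beta(\mu^J_t)\bigr)dW^{(j)}_t,\qquad 1\le j\le J, \tag{1.1}
$$

where

$$
\mu_t^J=\frac1J\sum_{j=1}^J\delta_{X^{(j)}_t},\qquad \mathcal M_\beta(\mu)=\frac{\int xe^{-\beta f(x)}\mu(dx)}{\int e^{-\beta f(x)}\mu(dx)}.
$$

The initial positions are i.i.d. with law $\bar\rho_0$, the Brownian motions are independent, and $S$ is globally Lipschitz. The usual choices are isotropic noise, $S(x)=\sqrt{2\theta}\,|x|I_d$, and anisotropic noise [6], $S(x)=\sqrt{2\theta}\operatorname{diag}(x)$.

The mean-field particles have the same initial positions and Brownian motions, and solve

$$
d\bar X^{(j)}_t=-\bigl(\bar X^{(j)}_t-\mathcal M_\beta(\bar\rho_t)\bigr)dt+S\bigl(\bar X^{(j)}_t-\mathcal M_\beta(\bar\rho_t)\bigr)dW^{(j)}_t,\qquad \bar\rho_t=\operatorname{Law}\bar X^{(j)}_t. \tag{1.2}
$$

We consider a weak and a strong error,

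$$
\mathcal E^{\rm w}_J(T)=\sup_{t\le T}\mathcal W_1\bigl(\operatorname{Law}X^{(1)}_t,\bar\rho_t\bigr)\quad\le\quad
\mathcal E^{\rm s}_J(T)=\Bigl(\mathbf E\sup_{t\le T}\bigl|X^{(1)}_t-\bar X^{(1)}_t\bigr|^2\Bigr)^{1/2}.
$$

Our lower bounds concern the weak error and our upper bounds the strong error, so each applies to both.

### 1.2 Propagation of chaos

The following results are closest to ours.

- Huang and Qiu [12] proved convergence as $J\to\infty$ by compactness. Fornasier, Klock and Riedl [7] obtained the Monte Carlo rate outside an exceptional event. Kalise, Sharma and Tretyakov [13] treated a variant with jumps.

- Gerber, Hoffmann and Vaes [9, Theorem 2.6 and Remark 2.7] proved $\mathcal E^{\rm s}_J(T)\le CJ^{-1/2}$ for bounded and for polynomially growing objectives. The dependence of $C$ on the parameters is raised in [9, Section 1.4]. For bounded $f$, a direct tracking of their constants gives three nested exponentials in $\beta$. One comes from the weights, one from the moment estimate, and one from the coupling.

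- Gerber, Hoffmann, Kim and Vaes [8] obtained an explicit constant, uniform in time, for bounded Lipschitz objectives and noise that is exponentially small in $\beta$. See [2] for a confined variant, [3] for the time-discrete scheme, and [4] for the role of the dimension when $f$ is separable.

- For kinetic CBO, Ha, Hoffmann and Kim [10] give a lower bound on the rate in $J$. We know of no earlier doubly exponential lower bound on the constant.

Estimating $\mathcal M_\beta(\mu)$ from independent samples is an importance sampling problem. Its cost is governed by the second moment of the normalized weights [1], which is at most $e^\beta$ when $0\le f\le1$. This accounts for one exponential. We show that the dynamics creates a second one.

### 1.3 Our contributions

- For anisotropic noise and $d\ge2$, we construct bounded Lipschitz objectives that require a number of particles doubly exponential in $\sqrt\beta$ or in $\beta$, depending on the tails of $\bar\rho_0$ (Theorem 2.3).

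- For anisotropic noise with $\theta>1$ and $d\ge 2$, we prove a doubly exponential lower bound in $T$ at fixed $\beta$. The objectives are bounded, with gradient growing like $|x|^s$ for any $s>1/\theta$. No algebraic rate in $J$ can hold uniformly in time over this class (Theorem 2.4).

- For every Lipschitz $S$, we remove one exponential from the upper bound when $f$ is bounded. When $f$ grows polynomially, we prove the bound $\exp(C\beta^3)$ (Theorem 2.5). The two cases, which have the same conclusion in [9], therefore behave differently in $\beta$.

Two ideas behind the lower bounds are classical. Han-Kwan and Nguyen [11] used unstable equilibria to limit the validity of the Vlasov approximation, and the comparison of two indistinguishable initial laws is Le Cam's two-point method [14]. The new ingredient is an instability of CBO whose growth rate is itself exponentially large. The upper bounds follow the synchronous coupling of [16] and the stopping argument of [9, Section 5.1], with an integrability exponent of order $\beta$.

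Section 2 states the main results and proves them from the auxiliary results of Section 3. Section 4 discusses their scope. Appendix A contains tail estimates.

### 1.4 Notation

We write $\mu[g]=\int g\,d\mu$, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The conjugate exponent of $p$ is $p'$. The set $\mathcal P_q$ consists of the laws with finite $q$-th moment. The positive constants $c$ and $C$ may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2 Main results

### 2.1 Main assumptions

Throughout, $\beta\ge1$. For $s\ge0$, let $\mathcal B_s$ be the set of functions with

$$
0\le f\le1,\qquad |f(x)-f(y)|\le(1+|x|+|y|)^s|x-y|.
$$

We call $f$ *coercive* if, for some $s\ge0$ and $\ell,A>0$,

$$
|f(x)-f(y)|\le A(1+|x|+|y|)^s|x-y|,\qquad A^{-1}|x|^\ell-A\le f(x)-\inf f\le A(1+|x|^\ell).
$$

These are the cases $\ell=0$, after normalization, and $\ell>0$ of the class $\mathcal A(s,\ell,\ell)$ in [9].

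We use the following facts from [9, Theorems 2.2 and 2.3, Lemma 3.5]. Let $\bar\rho_0\in\mathcal P_q$, with $q\ge s+2$ if $f\in\mathcal B_s$ and $q\ge2$ if $f$ is coercive. Then (1.1) has a unique strong solution, and (1.2) has a unique strong solution for which $t\mapsto\mathcal M_\beta(\bar\rho_t)$ is continuous. The suprema of both solutions over $[0,T]$ belong to $L^q$.

The lower bounds are proved in the following setting.

**Assumption 1.** The dimension is $d\ge2$, the noise is $S(x)=\sqrt{2\theta}\operatorname{diag}(x)$, and $\bar\rho_0=\nu^{\otimes d}$. The law $\nu$ has an even density of bounded variation, and one of the following holds.

- **(L)** $\int e^{c|x|}\nu(dx)<\infty$ for some $c>0$.
- **(P)** The density is proportional to $(1+x^2)^{-(\alpha+1)/2}$ for some $\alpha>2$.

Case (L) includes the standard Gaussian and the uniform law on a centered cube.

### 2.2 Key preparatory results

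Suppose that Assumption 1 holds, and let $\xi\sim\nu$. Let $\chi(u)=\exp\bigl(1-(1-u^2)^{-1}\bigr)$ for $|u|<1$, and $\chi(u)=0$ otherwise. Fix a smooth odd function $H$ with $|H|\le1$, $0\le H'\le1$, and $H(u)=u$ for $|u|\le1/2$. Take parameters

$$
R\ge e^4\vee 2\mathbf E|\xi|,\qquad \Delta=R/\log R,\qquad 0<L\le\Delta,\qquad K>0,
$$

and define the functions of one variable

$$
\phi(x)=\chi\Bigl(\frac{|x|-R}{\Delta}\Bigr),\qquad \psi(x)=\operatorname{sgn}(x)\phi(x),\qquad h(x)=H(x/L).
$$

Our objective is $f_0=1-\beta^{-1}\log w$, where

$$
w(x)=1+K\Bigl(\phi(x_1)+\phi(x_2)+\tfrac12\psi(x_1)h(x_2)+\tfrac12h(x_1)\psi(x_2)\Bigr). \tag{2.1}
$$

We start from $\bar\rho_0$ translated by $\varepsilon\mathbf e$, where $\mathbf e=(1,1,0,\dots,0)$ and $0<\varepsilon<1$. By translation invariance, the errors are the same as for the initial law $\bar\rho_0$ and the objective $f=f_0(\cdot+\varepsilon\mathbf e)$.

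The mechanism is as follows. A shift $a$ of the second coordinate changes the relative weights of the regions $x_1\approx\pm R$ by about $a/L$. This moves the first coordinate of the consensus point by about $Ra/L$ times the weight of these regions. The first coordinate acts on the second in the same way. Anisotropic noise preserves this feedback, because a large value of $|x_1|$ produces no noise in $x_2$.

We first record the regularity of $f$. We have $1+\frac K2(\phi(x_1)+\phi(x_2))\le w\le1+3K$. The inequality $|\chi'|\le2\chi(1+\log(1/\chi))^2$ gives $K|\chi'|/(1+K\chi)\le C\log^2(e+K)$. Hence $f$ is smooth, takes values in $[0,1]$ if $1+3K\le e^\beta$, and satisfies

$$
|\nabla f(x)|\le C\Bigl(\frac{\log^2(e+K)}{\Delta}+\frac{K\wedge1}{L}\Bigr)\mathbf 1_{\{|x|\ge R/2\}}. \tag{2.2}
$$

When the consensus point is frozen at the origin, a coordinate started from $\xi$ evolves as

$$
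G_t=\xi\exp\bigl(\sqrt{2\theta}\,W_t-(1+\theta)t\bigr).
$$

We call a triple $(p,B,\kappa)$, with $p>1$, $B\ge1$ and $\kappa\ge0$, *admissible* if, for every continuous deterministic $v$, the solution of

$$
dD_t=-D_t\,dt+\sqrt{2\theta}\,(D_t-v_t)\,dW_t,\qquad D_0=0, \tag{2.3}
$$

satisfies $\|D_t\|_p\le B\sup_{u\le t}e^{\kappa(t-u)}|v_u|$ for all $t$. Lemma 3.2 provides such triples.

Given an admissible triple, a number $\Lambda\ge1$ and a level $\bar a\in(\varepsilon,1]$, put

$$
\omega=(8B\Lambda\bar a/L)^p,\qquad \Theta_t=e^{-\kappa(T-t)},
$$

and

$$
\begin{aligned}
Q_t&=\mathbf P\bigl(|G_t|\ge R-2\Delta\bigr)+\omega,\\
N_t&=\mathbf P\bigl(|G_t|\ge L/4\bigr)+\omega,\\
P_t&=\mathbf P\bigl(\bigl||G_t|-R\bigr|\le\Delta/4\bigr)-\omega.
\end{aligned}
$$

**Proposition 2.1 (Instability of the mean-field dynamics).** *There is a universal constant $C_0\ge1$ with the following property. Suppose that $\omega\le1$, that for all $t\le T$*

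$$
\frac{KR}{L}Q_t\le\frac\Lambda4\Theta_t,\qquad
C_0B\Lambda(1+T)\Bigl(K(\log R)\,Q_t^{1/p'}+\frac{KR}{L}Q_tN_t^{1/p'}\Bigr)\le\Theta_t, \tag{2.4}
$$

*and that*

$$
1+\log\frac1\varepsilon\le\frac{KR}{25L}\int_0^TP_t\,dt. \tag{2.5}
$$

*Let $Y_t$ be the first coordinate of the solution of (1.2) with objective $f_0$ and the translated initial law. Let $m_t$ be the first coordinate of its consensus point. Then at some time $t_*\le T$,*

$$
\mathbf EY_{t_*}=\bar a,\qquad m_{t_*}\ge\bar a,\qquad \|Y_{t_*}\|_{p\wedge2}\le\|G_{t_*}\|_2+R.
$$

The proof is given in Section 3.3. The next lemma shows that the particle system cannot tell in which direction the instability develops.

**Lemma 2.2 (Approximate symmetry of the particle system).** *In the situation of Proposition 2.1, let $\bar p=p\wedge2$ and $J\le\varepsilon^{-1/2}$. Then, with $C$ depending only on $\nu$,*

$$
\mathcal E^{\rm w}_J(T)\ge\bar a-C\varepsilon^{1/4}-\bigl(\|G_{t_*}\|_2+R\bigr)^{\bar p}\varepsilon^{(\bar p-1)/4},
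$$

$$
\mathbf P\bigl(|\mathcal M_\beta(\mu^J_{t_*})-\mathcal M_\beta(\bar\rho_{t_*})|\ge\bar a\bigr)\ge\tfrac12-C\varepsilon^{1/2}.
$$

*Proof.* Let $\mathbf X$ denote the whole particle system. Since $w(-x)=w(x)$, the process $-\mathbf X$ also solves (1.1), with initial law translated by $-\varepsilon\mathbf e$. The density of $\nu$ has bounded variation, so the two initial configurations are within $CJ\varepsilon\le C\varepsilon^{1/2}$ in total variation. The same bound then holds for the laws of $\mathbf X$ and $-\mathbf X$.

Let $g(x)$ be $x_1$ truncated to $[-\varepsilon^{-1/4},\varepsilon^{-1/4}]$. This function is odd, so $|\mathbf Eg(X^{(1)}_{t_*})|\le C\varepsilon^{1/4}$. On the other hand,

$$
\bar\rho_{t_*}[g]\ge\bar a-\varepsilon^{(\bar p-1)/4}\,\mathbf E|Y_{t_*}|^{\bar p}.
$$

Since $g$ is $1$-Lipschitz, the first claim follows.

The first coordinate of $\mathcal M_\beta(\mu^J_{t_*})$ is an odd function of $\mathbf X$. It is therefore nonpositive with probability at least $\frac12-C\varepsilon^{1/2}$, whereas $m_{t_*}\ge\bar a$. ∎

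### 2.3 Lower bound in the inverse temperature

**Theorem 2.3.** *Suppose that Assumption 1 holds, and fix $T>0$ and $\theta>0$. There are $c,\beta_0>0$ such that, for every $\beta\ge\beta_0$, there exist a smooth $f\in\mathcal B_0$ and a time $t_*\le T$ with*

$$
\mathcal E^{\rm w}_J(T)\ge\frac12,\qquad \mathbf P\bigl(|\mathcal M_\beta(\mu^J_{t_*})-\mathcal M_\beta(\bar\rho_{t_*})|\ge1\bigr)\ge\frac13
$$

*for all*

$$
J\le\begin{cases}\exp\bigl(\exp(c\sqrt\beta)\bigr)&\text{in case (L)},\\[2pt] \exp\bigl(\exp(\beta/(30\alpha))\bigr)&\text{in case (P)}.\end{cases}
$$

*In case (P), one may also take $\theta=0$, and $\beta_0$ depends on $\theta$ only through an upper bound.*

We need two auxiliary results.

- **Admissible triples.** By Lemma 3.2, $(p,1,C_1p)$ is admissible for all $p\ge2$, with $C_1$ independent of $p$.

- **Tail estimates.** By Lemma A.1, for all large $R$ there are $p\ge2$ and $\pi_R\in(0,1)$ such that, with $\kappa=C_1p$,

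$$
\mathbf P\bigl(|G_t|\ge R-2\Delta\bigr)^{1/p'}\le R^{1/20}\pi_R\Theta_t\qquad\text{for all } t\le T, \tag{2.6}
$$

$$
\int_0^T\mathbf P\bigl(\bigl||G_t|-R\bigr|\le\Delta/4\bigr)dt\ge R^{-1/20}\pi_R, \tag{2.7}
$$

$$
R^{-(p-1)/6}\le R^{-1}\pi_R\Theta_0. \tag{2.8}
$$

  Here $\pi_R\ge\exp(-C\log^2R)$ in case (L), and $\pi_R=R^{-\alpha}$ in case (P).

*Proof of Theorem 2.3.* Let $R$ be large, and choose

$$
K=\frac{R^{-1/2}}{\pi_R},\qquad L=R^{2/5},\qquad\Lambda=R^{1/5},\qquad\bar a=1,\qquad\varepsilon=\exp(-R^{1/25}).
$$

Thus $KR/L=R^{1/10}/\pi_R$.

**Checking the hypotheses.** We have $\omega=(8R^{-1/5})^p\le R^{-p/6}$, so (2.8) gives $\omega\le\omega^{1/p'}\le\pi_R\Theta_0/R$. By (2.6), both $Q_t$ and $Q_t^{1/p'}$ are at most $2R^{1/20}\pi_R\Theta_t$. Chebyshev's inequality gives $N_t\le CR^{-4/5}$, and hence $N_t^{1/p'}\le CR^{-2/5}$.

The two left-hand sides in (2.4) are therefore at most

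$$
2R^{3/20}\Theta_t\qquad\text{and}\qquad CR^{1/5}\bigl(R^{-9/20}\log R+R^{-1/4}\bigr)\Theta_t.
$$

So (2.4) holds for large $R$. By (2.7), the right-hand side of (2.5) is at least $R^{1/20}/50$, so (2.5) holds as well. Lemma 2.2 now gives both conclusions for all $J\le\exp(R^{1/25}/2)$.

**Choosing $R$.** In case (P), take $R=e^{\beta/\alpha}$. In case (L), take $R=e^{c'\sqrt\beta}$ with $c'$ small. In both cases $1+3K\le e^\beta$ for large $\beta$. Moreover $\log(e+K)\le C\log^2R$, so the right-hand side of (2.2) tends to zero. Hence $f\in\mathcal B_0$. ∎

### 2.4 Lower bound in the final time

**Theorem 2.4.** *Suppose that Assumption 1 holds with (L), and let $\theta>1$ and $s>1/\theta$. There are $c,T_0>0$ such that, for all $T\ge T_0$ and $\beta\ge1$, some smooth $f\in\mathcal B_s$ satisfies*

$$
\mathcal E^{\rm w}_J(T)\ge\tfrac12e^{-5(1+\theta)T}\qquad\text{for all }J\le\exp\bigl(\exp(cT)\bigr).
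$$

*In particular, there is $C$ such that, for all large $J$,*

$$
\sup_{f\in\mathcal B_s}\mathcal E^{\rm w}_J(C\log\log J)\ge(\log J)^{-C}.
$$

*Proof.* Put $\gamma=1+1/\theta\in(1,2)$ and $\delta=1-\gamma/2$. Fix $p\in(1,\gamma)$. By Lemma 3.2, a triple $(p,B,0)$ is admissible, so $\Theta_t=1$. Fix $\eta>0$ with

$$
3\eta<\frac{\delta^2}{16p'},\qquad \frac1\theta+\eta<s,
$$

and choose

$$
R=e^{(1+\theta)T},\quad L=R^{\delta-1},\quad K=R^{\eta-\delta},\quad\Lambda=R^{2\eta},\quad\bar a=R^{-5},\quad\varepsilon=\exp(-R^{\eta/2}).
$$

For large $T$ we have $\omega\le R^{-4}$. Also $KR/L=R^{\gamma+\eta}$. Since $K\to0$ and $K/L=R^{1/\theta+\eta}$, estimate (2.2) gives $|\nabla f(x)|\le|x|^s$, and $f\in\mathcal B_s$.

**Checking (2.4).** For $k>0$,

$$
\mathbf E|G_t|^k=\mathbf E|\xi|^k\,R^{k(k-\gamma)t/(\gamma T)}.
$$

We apply Markov's inequality with three exponents.

- With $k=\gamma$, we get $Q_t\le CR^{-\gamma}$ for all $t\le T$.
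- With $k=\gamma(1+\delta/4)$, we get $Q_t\le CR^{-\gamma-\delta^2/16}$ for $t\le(1-\delta/2)T$.
- With $k=\gamma\delta/4$, we get $N_t\le CR^{-\delta^2/16}$ for $t\ge(1-\delta/2)T$.

The two left-hand sides in (2.4) are thus at most

$$
CR^\eta\qquad\text{and}\qquad C(\log R)^2R^{3\eta}\bigl(R^{-\delta}+R^{-\delta^2/(16p')}\bigr).
$$

So (2.4) holds for large $T$.

**Checking (2.5).** Restrict $|\xi|$ to a fixed compact subset of $(0,\infty)$ of positive probability, and let $t\in[T-1,T]$. The event $||G_t|-R|\le\Delta/4$ then asks that $\sqrt{2\theta}\,W_t$ lie in an interval of length at least $c/T$, located at $2(1+\theta)T+O(1)$. Its probability is at least

$$
cT^{-3/2}e^{-(1+\theta)^2T/\theta}=cT^{-3/2}R^{-\gamma}.
$$

The right-hand side of (2.5) is therefore at least $cT^{-3/2}R^\eta$, which suffices.

**Conclusion.** Since $\|G_t\|_2\le CR$, Lemma 2.2 gives $\mathcal E^{\rm w}_J(T)\ge\bar a/2$ for $J\le\exp(R^{\eta/2}/2)$. This is the first claim. The second follows by taking $T=c^{-1}\log\log J$. ∎

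### 2.5 Upper bounds

**Theorem 2.5.** *Let $d\ge1$, and let $S$ be globally Lipschitz. The following bounds hold for all $J\ge1$ and $\beta\ge1$.*

*(a) If $f\in\mathcal B_s$ and $\bar\rho_0\in\mathcal P_{6s+6}$, then*

$$
\mathcal E^{\rm s}_J(T)\le\exp\bigl(\exp(C\beta(1+T))\bigr)J^{-1/2},
$$

*where $C$ depends only on $d$, $s$, $S$ and $\bar\rho_0[|x|^{6s+6}]$.*

*(b) If $f$ is coercive and $\bar\rho_0\in\mathcal P_4$, then*

$$
\mathcal E^{\rm s}_J(T)\le\exp(C\beta^3)\,J^{-1/2},
$$

*where $C$ depends only on $d$, $s$, $\ell$, $A$, $S$, $T$ and $\bar\rho_0[|x|^4]$.*

The proof uses two auxiliary results. Lemma 3.1 is an $L^p$ estimate whose Grönwall rate is linear in $p$. Lemma 3.3 is a stability estimate for the weighted mean with constant $C\beta$, valid for coercive $f$ when $p\ge2\vee\beta$.

*Proof.* Write $m_t=\mathcal M_\beta(\bar\rho_t)$, $\zeta_t=\mathcal M_\beta(\mu_t^J)-m_t$ and $D^{(j)}=X^{(j)}-\bar X^{(j)}$. Let $\bar\mu_t^J$ be the empirical measure of the mean-field particles. Put $g_t(x)=(x-m_t)e^{-\beta f(x)}$, so that $\bar\rho_t[g_t]=0$. For any stopping time $\tau$, the stopped process $D^{(1)}_{t\wedge\tau}$ has the form required in Lemma 3.1, with $y_t=|\zeta_t|\mathbf 1_{\{t<\tau\}}$.

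**Part (a): moments.** Let $\Gamma$ denote any quantity of the form $e^{C\beta(1+T)}$. Let $V$ solve $dV=-V\,dt+S(V)\,dW^{(1)}$ with $V_0=X^{(1)}_0$, and put $U=\bar X^{(1)}-V$. The normalized weights are at most $e^\beta$, so Jensen's inequality gives, for $p=2\beta$,

$$
|m_t|\le e^{\beta/2}\|V_t\|_2+e^{1/2}\|U_t\|_p.
$$

Lemma 3.1 gives $\|V_t\|_2\le Ce^{Ct}$. It also applies to $U$, with $U_0=0$ and $y_t=|m_t|$. Grönwall's lemma yields $\|U_t\|_p\le\Gamma$, and so $|m_t|\le\Gamma$. One more application of Lemma 3.1 gives

$$
\Bigl\|\sup_{t\le T}|\bar X^{(1)}_t|\Bigr\|_{6s+6}\le\Gamma.
$$

For the particle system, exchangeability gives $\|\mathcal M_\beta(\mu^J_t)\|_6\le e^{\beta/6}\|X^{(1)}_t\|_6$. Lemma 3.1 then yields the cruder bound $\|\sup_{t\le T}|X^{(1)}_t|\|_6\le e^\Gamma$.

**Part (a): coupling.** Distinguishing the cases $|x-y|\le1$ and $|x-y|>1$, we find

$$
|g_t(y)-g_t(x)|\le\Gamma(1+|x|)^{s+1}|y-x|.
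$$

Let $F(x)=(1+|x|)^{2s+2}$ and $\bar F=\|\sup_{t\le T}F(\bar X^{(1)}_t)\|_3\le\Gamma$. Let $\tau$ be the first time at which $\bar\mu^J_t[F]\ge2\bar F$. The Marcinkiewicz–Zygmund inequality for the i.i.d. variables $\sup_{t\le T}F(\bar X_t^{(j)})$ gives $\mathbf P(\tau\le T)\le CJ^{-3/2}$.

We have $|\zeta_t|\le e^\beta|\mu^J_t[g_t]|$ and $\|\bar\mu_t^J[g_t]\|_2\le\Gamma J^{-1/2}$. By the Cauchy–Schwarz inequality and exchangeability,

$$
\|\zeta_t\mathbf 1_{\{t<\tau\}}\|_2\le\Gamma\bigl(J^{-1/2}+\|D^{(1)}_{t\wedge\tau}\|_2\bigr).
$$

Lemma 3.1 and Grönwall's lemma give $\|\sup_{t\le T}|D^{(1)}_{t\wedge\tau}|\|_2\le e^\Gamma J^{-1/2}$. By Hölder's inequality, the event $\{\tau\le T\}$ contributes at most $e^\Gamma\mathbf P(\tau\le T)^{1/3}$ to the error. This proves (a).

**Part (b).** Normalize $\inf f=0$. Lemma 3.3(a), with $r=1+2\mu[|x|]$, gives $|\mathcal M_\beta(\mu)|\le C(1+\mu[|x|])$. By Lemma 3.1, the suprema of $|X^{(1)}|$ and $|\bar X^{(1)}|$ over $[0,T]$ are then bounded in $L^4$, uniformly in $\beta$ and $J$. In particular $|m_t|\le C$ and $|g_t|\le C$.

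Choose $r\ge1$, independent of $\beta$, with $\mathbf P(\sup_{t\le T}|\bar X^{(1)}_t|\ge r)\le1/4$. Let $\tau$ be the first time by which more than half of the mean-field particles have visited $\{|x|\ge r\}$. Hoeffding's inequality gives

$$
\mathbf P(\tau\le T)\le e^{-J/8},\qquad\|\bar\mu^J_t[g_t]\|_p\le C\sqrt{p/J}.
$$

For $t<\tau$, both parts of Lemma 3.3 apply to $\bar\mu^J_t$. With $p=2\beta$, they give

$$
\|\zeta_t\mathbf 1_{\{t<\tau\}}\|_p\le C\beta\|D^{(1)}_{t\wedge\tau}\|_p+e^{C\beta}J^{-1/2}.
$$

These norms are finite, since before $\tau$ the coefficients of $(D^{(j)})_{j\le J}$ grow at most linearly in this vector, with deterministic constants.

Lemma 3.1 now has Grönwall rate $Cp\beta^2$, so $\|D^{(1)}_{t\wedge\tau}\|_p\le e^{C\beta^3}J^{-1/2}$. Estimate (3.2) with exponent $2$ controls the supremum in time. The event $\{\tau\le T\}$ contributes at most $Ce^{-J/32}$. ∎

The three theorems together identify the growth of the best constant. For either choice of error, put

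$$
C^*_s(\beta,T)=\sup_{f\in\mathcal B_s}\ \sup_{J\ge1}\ \sqrt J\,\mathcal E_J(T).
$$

**Corollary 2.6.** *Suppose that Assumption 1 holds and that $\theta>0$.*

1. *In case (P) with $\alpha>6$, for fixed $T$, we have $\log\log C^*_0(\beta,T)\asymp\beta$ as $\beta\to\infty$.*
2. *In case (L), for fixed $T$ and large $\beta$, we have $c\sqrt\beta\le\log\log C^*_0(\beta,T)\le C\beta$.*
3. *In case (L) with $\theta>1$ and $s>1/\theta$, for fixed $\beta$, we have $\log\log C^*_s(\beta,T)\asymp T$ as $T\to\infty$.*

## 3 Auxiliary results

### 3.1 Moment estimates

The first estimate is standard. We include it because its dependence on $p$ matters.

**Lemma 3.1.** *Let $p\ge2$, and let $dD_t=b_t\,dt+\sigma_t\,dW_t$ with $|b_t|+\|\sigma_t\|_{\rm F}\le c_1(|D_t|+y_t)$, where $y\ge0$ is progressively measurable. Suppose that $D_0\in L^p$ and $\sup_{t\le T}\|y_t\|_p<\infty$. Then*

$$
\|D_t\|_p^2\le\|D_0\|_p^2+C_1p\int_0^t\bigl(\|D_u\|_p^2+\|y_u\|_p^2\bigr)du, \tag{3.1}
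$$

$$
\Bigl\|\sup_{t\le T}|D_t|\Bigr\|_p\le C_p(1+T)\sup_{t\le T}\bigl(\|D_t\|_p+\|y_t\|_p\bigr). \tag{3.2}
$$

*Here $C_1$ depends only on $c_1$, and $C_p$ depends only on $c_1$ and $p$.*

*Proof.* The usual localization argument shows that $\sup_{t\le T}|D_t|\in L^p$. Itô's formula and Hölder's inequality give

$$
\frac{d}{dt}\mathbf E|D_t|^p\le Cp^2\|D_t\|_p^{p-2}\bigl(\|D_t\|_p^2+\|y_t\|_p^2\bigr).
$$

Differentiate $(\eta+\mathbf E|D_t|^p)^{2/p}$, integrate in time, and let $\eta\downarrow0$. This gives (3.1). The Burkholder–Davis–Gundy and Minkowski inequalities give (3.2). ∎

**Lemma 3.2.** *For $p\ge2$, the triple $(p,1,C_1p)$ is admissible, where $C_1$ depends only on an upper bound for $\theta$. For $1<p<1+1/\theta$, the triple $(p,B,0)$ is admissible for some $B=B(p,\theta)$.*

*Proof.* By (3.1) and Grönwall's lemma,

$$
\|D_t\|_p^2\le C_1p\int_0^te^{C_1p(t-u)}v_u^2\,du\le\sup_{u\le t}e^{2C_1p(t-u)}v_u^2.
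$$

For the second claim, we may assume by linearity that $|v|\le1$ on $[0,t]$. Let $F(y)=(1+y^2)^{p/2}$. Uniformly in $|v|\le1$,

$$
\frac{-yF'(y)+\theta(y-v)^2F''(y)}{F(y)}\longrightarrow-p\bigl(1-\theta(p-1)\bigr)<0\qquad\text{as }|y|\to\infty.
$$

The numerator is therefore at most $C-cF(y)$, and Itô's formula gives $\mathbf EF(D_t)\le C$. ∎

### 3.2 Wasserstein stability estimate for the weighted mean

**Lemma 3.3.** *Let $f$ be coercive with $\inf f=0$, and let $r\ge1$. The constants below do not depend on $\beta\ge1$.*

*(a) If $\mu(|x|\le r)\ge1/4$, then for every $k>0$,*

$$
\mu[e^{-\beta f}]\ge\tfrac14e^{-2A\beta r^\ell},\qquad\frac{\mu[|x|^ke^{-\beta f}]}{\mu[e^{-\beta f}]}\le C_kr^k.
$$

*(b) Let $\mu$ and $\mu'$ be the empirical measures of $(x_j)_{j\le J}$ and $(x_j+z_j)_{j\le J}$. If $\mu(|x|\le r)\ge1/2$ and $p\ge2\vee\beta$, then*

$$
|\mathcal M_\beta(\mu)-\mathcal M_\beta(\mu')|\le C_r\,\beta\,\bar z,\qquad\bar z=\Bigl(\frac1J\sum_j|z_j|^p\Bigr)^{1/p},
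$$

*with $C_r$ independent of $p$ and $J$.*

*Proof.* (a) The first bound follows from $f\le2Ar^\ell$ on $\{|x|\le r\}$. For $|x|\ge Cr$ we have $f(x)\ge2Ar^\ell+|x|^\ell/(2A)$. The normalized weight at such a point is at most $4e^{-|x|^\ell/(2A)}$, which gives the second bound.

(b) Let $\mu_u$ be the empirical measure of the points $x_j(u)=x_j+uz_j$, for $u\in[0,1]$. By Markov's inequality, $\mu_u(|x|\le r+2\bar z)\ge1/4$. If $\bar z\ge1$, part (a) bounds both weighted means by $C_r\bar z$.

Suppose that $\bar z\le1$, and let $q_j(u)$ be the weights $e^{-\beta f(x_j(u))}$ normalized to have sum one. The map $u\mapsto\mathcal M_\beta(\mu_u)$ is Lipschitz, and for almost every $u$,

$$
\frac d{du}\mathcal M_\beta(\mu_u)=\sum_jq_j(u)\Bigl(z_j-\beta\bigl(x_j(u)-\mathcal M_\beta(\mu_u)\bigr)\frac d{du}f(x_j(u))\Bigr).
$$

By part (a) and the Cauchy–Schwarz inequality, its norm is at most

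$$
C_r\beta\Bigl(\sum_jq_j(u)|z_j|^2\Bigr)^{1/2}\le C_r\beta\,\mu_u[e^{-\beta f}]^{-1/p}\,\bar z.
$$

Since $p\ge\beta$, part (a) bounds $\mu_u[e^{-\beta f}]^{-1/p}$ by $C_r$. Integrating in $u$ completes the proof. ∎

### 3.3 Proof of Proposition 2.1

**Step 1: Reduction to one coordinate.** The mean-field consensus point is deterministic and the noise is diagonal, so the coordinates of the mean-field process are independent. Exchanging the first two coordinates preserves both $w$ and the initial law. By uniqueness, these two coordinates therefore have the same law.

Write $\langle g\rangle=\mathbf Eg(Y_t)$, $a_t=\mathbf EY_t$ and $v_t=m_t-a_t$. Then $a_0=\varepsilon$ and $\dot a_t=v_t$. Moreover

$$
Y_t=G_t+U_t,\qquad U_t=a_t+D_t,
$$

where $D$ solves (2.3). With $Z_t=\bar\rho_t[w]\ge1$, independence and (2.1) give

$$
v_t=\frac K{Z_t}\Bigl(\langle(x-a_t)\phi\rangle+\tfrac12\langle(x-a_t)\psi\rangle\langle h\rangle+\tfrac12\langle(x-a_t)h\rangle\langle\psi\rangle\Bigr). \tag{3.3}
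$$

Let $t_*$ be the first time at which $a_t=\bar a$, or $T$ if there is no such time in $[0,T]$. Put $a_t^*=\max_{u\le t}a_u$. Let $[0,\tau]$ be the largest interval in $[0,t_*]$, starting at $0$, on which

$$
\|D_t\|_p\le B\Lambda a_t^*,\qquad a_t\ge\tfrac12a_t^*. \tag{3.4}
$$

Both inequalities are strict at $t=0$. In Steps 2 and 3 we take $t\le\tau$. Then

$$
\|U_t\|_p\le2B\Lambda a_t^*\le L/4,\qquad\mathbf P(|U_t|\ge L/4)\le\omega. \tag{3.5}
$$

**Step 2: The main term.** Define

$$
\lambda_t=\frac{K}{2LZ_t}\langle(x-a_t)\psi\rangle,
$$

so that the middle term of (3.3) equals $\lambda_tL\langle h\rangle$. By (3.5) and $L\le\Delta$,

$$
\chi(\tfrac12)P_t\le\langle\phi\rangle\le Q_t\wedge1\le Q_t^{1/p'}.
$$

In particular, (2.4) gives $Z_t\le1+3K\langle\phi\rangle\le4$. We also have $\frac R2\phi\le(x-a_t)\psi\le2R\phi$. Since $\chi(\frac12)/16>1/25$,

$$
0\vee\frac{KR}{25L}P_t\le\lambda_t\le\frac{KR}{L}Q_t. \tag{3.6}
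$$

**Step 3: The remaining terms.** The law of $G_t$ is symmetric. For an odd Lipschitz function $g$, we thus have

$$
\langle g\rangle=\mathbf E\bigl[g(G_t+U_t)-g(G_t)\bigr].
$$

The odd functions $x\phi$ and $\psi$ have Lipschitz constants at most $C\log R$ and $C/\Delta$. For both of them, the difference above vanishes unless $|G_t|\ge R-2\Delta$ or $|U_t|\ge L/4$. Hölder's inequality gives

$$
|\langle x\phi\rangle|+R|\langle\psi\rangle|\le C(\log R)\,Q_t^{1/p'}\|U_t\|_p.
$$

The function $Lh(x)-x$ is odd, $1$-Lipschitz, and zero on $[-L/2,L/2]$. In the same way,

$$
|L\langle h\rangle-a_t|\le N_t^{1/p'}\|U_t\|_p.
$$

Finally, since $a_t=\mathbf EU_t$,

$$
a_t\langle\phi\rangle\le Q_t^{1/p'}\|U_t\|_p,\qquad|\langle(x-a_t)h\rangle|\le\mathbf E|G_t|+\mathbf E|D_t|\le R.
$$

Insert these bounds in (3.3), and use (3.5) and (3.6). If $C_0$ is large enough, the second condition in (2.4) yields

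$$
|\dot a_t-\lambda_ta_t|\le\frac{\Theta_t\,a_t^*}{4(1+T)}. \tag{3.7}
$$

**Step 4: Conclusion.** By (3.6), (3.7) and the first condition in (2.4), we have $|v_t|\le\frac12\Lambda\Theta_ta_t^*$ on $[0,\tau]$. Since $e^{\kappa(t-u)}\Theta_u=\Theta_t\le1$, admissibility gives $\|D_t\|_p\le\frac12B\Lambda a_t^*$.

Next, $\lambda_ta_t\ge0$, so $\dot a_t\ge-a_t^*/(4(1+T))$. Integrating from a time at which the maximum $a_t^*$ is attained gives $a_t\ge\frac34a_t^*$.

Both inequalities in (3.4) are thus strict on $[0,\tau]$, and continuity forces $\tau=t_*$. Dividing (3.7) by $a_t$ and integrating, we obtain

$$
\log\frac{a_{t_*}}{\varepsilon}\ge\int_0^{t_*}\lambda_t\,dt-\frac12.
$$

If $a$ did not reach $\bar a$ on $[0,T]$, then $t_*=T$. Estimates (3.6) and (2.5) would give $a_T>1\ge\bar a$, a contradiction.

Hence $a_{t_*}=\bar a$. At this first hitting time $\dot a_{t_*}\ge0$, so $m_{t_*}\ge\bar a$. The moment bound follows from (3.5). ∎

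## 4 Scope and perspectives for future work

The lower bounds are worst-case statements. The objectives depend on $\beta$ or $T$, have several global minimizers, and are almost symmetric about the center of the initial law. They limit every estimate that depends on $f$ only through its oscillation and its Lipschitz bound. They do not exclude better estimates for a fixed objective with a well-separated minimizer.

Three questions remain open here.

- For Gaussian initial data, Corollary 2.6 leaves a gap between $\sqrt\beta$ and $\beta$ in the second exponent.
- The construction needs two coordinates with separate noise. It gives no lower bound for $d=1$, for isotropic noise of fixed positive strength, or for Consensus-Based Sampling.
- We do not know the best power of $\beta$ in Theorem 2.5(b).

## A Further technical results

**Lemma A.1 (Tail estimates).** *Suppose that Assumption 1 holds, and fix $T,\theta>0$. For all large $R$, there are $p\ge2$ and $\pi_R\in(0,1)$ satisfying (2.6)–(2.8) with $\kappa=C_1p$. In case (L), $\pi_R\ge\exp(-C\log^2R)$. In case (P), $\pi_R=R^{-\alpha}$, and the statement is uniform over $\theta$ in bounded subsets of $[0,\infty)$.*

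*Proof.* Write $G_t=\xi E_t$ and $n=\log R$.

**Case (P).** Take $p=40\alpha$, so that $\Theta_t\ge c$. Conditioning on $E_t$ gives

$$
\mathbf P(|G_t|\ge R/2)\le CR^{-\alpha}\,\mathbf EE_t^\alpha\le CR^{-\alpha}.
$$

The power $1/p'$ of this bound is at most $CR^{1/40}\pi_R$, which proves (2.6).

With probability at least $1/2$, the variable $E_t$ lies in a fixed compact subset of $(0,\infty)$. The integrand in (2.7) is therefore at least $c\Delta R^{-\alpha-1}=c\pi_R/n$, which proves (2.7). Finally, (2.8) holds because $(p-1)/6>\alpha+1$. All constants are uniform for bounded $\theta$.

**Case (L).** Let $I=[e^{-n/2},e^{n/2}]$, so that $\mathbf P(|\xi|\in I)\ge1/2$ for large $n$. Define

$$
F_t(y)=\mathbf P(yE_t\ge R-2\Delta),\qquad\pi_R=\mathbf E\bigl[F_T(|\xi|)\mathbf 1_{\{|\xi|\in I\}}\bigr].
$$

For $y\in I$, the number $z=\log((R-2\Delta)/y)$ lies in $[n/3,2n]$. The Gaussian tail estimate gives, uniformly in $y\in I$ and $0<t\le T$,

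$$
F_t(y)\asymp\frac{\sqrt t}{n}\exp\Bigl(-\frac{z^2}{4\theta t}-\frac{(1+\theta)z}{2\theta}\Bigr). \tag{A.1}
$$

It follows that $\pi_R\ge e^{-Cn^2}$ and that $F_t(y)\le CF_T(y)e^{-cn^2(T-t)}$.

Since $F_t$ is nondecreasing, the values $|\xi|<e^{-n/2}$ contribute no more to $\mathbf EF_t(|\xi|)$ than the values in $I$. The values $|\xi|>e^{n/2}$ have probability at most $C\exp(-ce^{n/2})$. Hence

$$
\mathbf P(|G_t|\ge R-2\Delta)\le C\pi_Re^{-cn^2(T-t)}.
$$

Take $p=n^{3/2}$. Then $\pi_R^{-1/p}\le e^{C\sqrt n}$ and $\kappa=o(n^2)$, which proves (2.6). Condition (2.8) holds because $n(p-1)$ is of order $n^{5/2}$.

Finally, let $y\in I$ and $t\in[T-n^{-2},T]$. The event $|yE_t-R|\le\Delta/4$ asks that $\log E_t$ lie in an interval of length at least $c/n$, within distance $C/n$ of $z$. By (A.1), the Gaussian density of $\log E_t$ on this interval is at least $cnF_T(y)$. The integral in (2.7) is therefore at least $c\pi_R/n^2$, which proves (2.7). ∎
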